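\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Ex}{\mathbb{E}}


\begin{document}

\title{Robust Schwarz Coarse Spaces of Optimal Order for Log-Normal and Other Rough Gaussian Media in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how large a coarse space a two level additive Schwarz method needs for a random multiscale elliptic problem, discretized by a discontinuous Galerkin method on a uniform grid in dimension $d\ge2$. The coefficient is $g(Y)$, where $g$ is any positive nondecreasing function and $Y$ is a stationary Gaussian field whose spectral density is comparable to a Mat\'ern density of smoothness $0<\nu<1$. This covers log-normal and clipped fields with exponential covariance and, in the plane, with spherical covariance. The subdomains are ordinary cubes of side $H$, and the overlap $\delta$ does not exceed the correlation length. We prove that a local spectral coarse space gives a uniformly bounded condition number, and that its dimension per subdomain is $O((H/\delta)^{d-1})$ in expectation and in every $L^p$, $p<\infty$. The constants depend neither on the mesh nor on $g$, and hence not on the variance or the contrast. If $\delta$ is small compared with $H$ and with the correlation length, no coarse space achieves a bounded condition number with a smaller order of expected dimension.
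\end{abstract}

\section{Introduction}

The permeability of an aquifer or a reservoir is commonly modelled as $\alpha=g(Y)$, where $Y$ is a Gaussian field with rough sample paths. The choice $g(t)=e^{\sigma t}$ gives a log-normal medium, and a step function gives a clipped field, which is a two phase medium with a fractal interface. Both are standard tests for domain decomposition preconditioners \cite{GLS,MBRX,SV}. In this paper we ask how many coarse functions such a medium requires when the contrast is arbitrary and the mesh is arbitrarily fine.

Graham, Lechner and Scheichl \cite{GLS} estimated the condition number of the overlapping Schwarz method by two indicators, $\pi(\alpha)$ for the partition of unity and $\gamma(\alpha)$ for the coarse basis. Ma, Bj{\o}rstad, Rahman and Xu \cite{MBRX} carried this analysis over to a discontinuous Galerkin (DG) formulation with harmonic weights $W_e$. With a third indicator $\beta(\alpha)$, their bound for subdomains of size $H$ and overlap $\delta$ is
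\[
\pi(\alpha)\max\big(\gamma(1),\beta(1)\big)\frac H\delta+\max\big(\gamma(\alpha),\eta\beta(\alpha)\big),
\]
where $\eta$ is the penalty parameter. They control the indicators for well separated inclusions and channels. Their last experiment, a log-normal field with spherical covariance and contrast up to $10^{13}$, lies outside these assumptions. They also ask whether a factor $\max W_e$ can be removed from their bound for the nonoverlapping method.

Coarse spaces built from local eigenproblems make the condition number independent of the coefficient. See \cite{GE,EGLW,GenEO,HS}, and \cite{EMR,FLS} for DG methods. The difficulty then moves to the number of eigenfunctions that are selected, since every isolated channel across an overlap needs one. This number can be estimated by counting high conductivity components \cite{GE}, or by approximation results for harmonic functions \cite{BL,MSD}, whose constants depend on the contrast. For random media it has been measured numerically, see for example \cite{HS}. High contrast homogenization \cite{AKL} concerns scales that exceed the correlation length by a power of the contrast. To our knowledge, no bound independent of both the mesh and the contrast has been given for the Gaussian models above.

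We prove such a bound. Let $Y$ have correlation length $\ell$ and a spectral density of Mat\'ern type with $0<\nu<1$ (Assumption \ref{ass}), and let $g$ be positive and nondecreasing. We use $N$ cubic subdomains with overlap $\delta\le\ell$, and a coarse space of GenEO type \cite{GenEO} whose partition of unity is computed from local harmonic problems. If $T$ is the Schwarz operator and $k_i$ is the number of coarse functions of subdomain $i$, then in every dimension $d\ge 2$,
\begin{equation}\label{eq:main}
\kappa(T)\le C\ \ \text{for every realization},\qquad
\big(\Ex\,k_i^p\big)^{1/p}\le C_p\Big(\frac H\delta\Big)^{d-1},\quad 1\le p<\infty .
\end{equation}
The constants are independent of $h$, $H$, $\delta$, $\ell$ and $g$ (Theorem \ref{thm:main}). With generous overlap, a bounded expected number of coarse functions per subdomain is therefore enough, just as for the Laplacian. The first estimate in (\ref{eq:main}) is standard, and the second is our main result.

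We also show that, for each such $g$, any coarse space with $\kappa(T)\le K$ has expected dimension at least $cN(H/(K\delta))^{d-1}$, provided $K\delta$ is small compared with $H$ and $\ell$. For the nonoverlapping method and a log-normal field of sufficiently large variance, the lower bound is $cN(H/h)^{d-1}$, however large $K$ is (Theorem \ref{thm:lower}). So on cubic subdomains the dependence on $W_e$ in \cite{MBRX} cannot be removed by a small coarse space. Finally, we obtain a contrast independent form of the local approximation estimate of \cite{BL,MSD} for these media (Theorem \ref{thm:width}).

The proof uses an indicator $\Xi$ which measures how much energy harmonic functions can place far from the boundary of their domain. It is a difference of two traces, one with a free and one with a constant outer boundary condition. A small increase of $Y$ in a surrounding shell has at least the effect of the constant boundary condition, up to a perturbation of bounded rank and a small relative error. Averaging over the Gaussian amplitude of this increase bounds $\Xi$ by a constant plus a \emph{small} multiple of $\Xi$ at half the scale, and induction over the scales ends the proof.

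Several ingredients come from elsewhere. The difference of traces is that between the edge probabilities of the free and the wired spanning forest \cite{BLPS}, and harmonic functions are counted by a trace in \cite{Li}. Averaging along a monotone parameter goes back to Wegner \cite{Weg}. Small monotone perturbations are a familiar tool in percolation, see \cite{AKN} and, for Gaussian fields, \cite{MV}. Adapting the partition of unity to the coefficient in order to reduce the coarse space is an idea of \cite{GE}.

Section 2 describes the discretization and the random coefficient. Section 3 defines the method and contains the proofs. Section 4 lists fields to which the results apply.

\section{Problem Setting}

We write $A\lesssim B$ if $A\le CB$, and $A\approx B$ if also $B\lesssim A$. The constant may depend on $d$, on the penalty parameter $\eta$, on the numbers $\nu,\rho_\pm$ in Assumption \ref{ass}, and on $p$ when the norm $\|X\|_p=(\Ex|X|^p)^{1/p}$, $1\le p<\infty$, occurs. It depends on nothing else.

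Let $\Omega=(0,1)^d$, $d\ge2$, and consider
\[
-\nabla\cdot(\alpha\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\]
We divide $\Omega$ into cubic \emph{cells} of side $h$, continue this grid to $\mathbb R^d$, and identify a cell with its center $x$. The coefficient has a constant value $\alpha_x>0$ on each cell. The mesh $\mathcal T_h$ is the standard subdivision of each cell into $d!$ simplices, and $V^h$ is the space of discontinuous piecewise linear functions on it.

On an interior face $e$ of $\mathcal T_h$ with adjacent coefficients $\alpha_\pm$, let
\begin{equation}\label{eq:W}
W_e=\frac{2\alpha_+\alpha_-}{\alpha_++\alpha_-},\qquad
\min(\alpha_+,\alpha_-)\le W_e\le2\min(\alpha_+,\alpha_-).
\end{equation}
Note that $W_e$ increases with $\alpha_\pm$. Let $[v]$ be the vector valued jump and $\{\cdot\}$ the arithmetic mean. On boundary faces we use the one sided values and $W_e=\alpha$. The weighted interior penalty form of \cite{CYZ,ESZ,MBRX} can be written as
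\[
a_h(u,v)=\sum_\tau\int_\tau\alpha\nabla u\cdot\nabla v
-\sum_e\int_eW_e\Big(\{\nabla u\}\cdot[v]+\{\nabla v\}\cdot[u]-\frac\eta h[u]\cdot[v]\Big),
\]
and its norm is
\[
\|v\|_h^2=\sum_\tau\int_\tau\alpha|\nabla v|^2+\sum_e\frac{W_e}h\int_e|[v]|^2 .
\]
The next lemma follows from (\ref{eq:W}) and the inverse trace inequality, see \cite{CYZ,ESZ}. We fix $\eta\ge\eta_0$ from now on.

\begin{lem}\label{lem:coer}
There is $\eta_0$, depending only on $d$, such that $a_h(v,v)\approx\|v\|_h^2$ on $V^h$ for each fixed $\eta\ge\eta_0$.
\end{lem}

\begin{lem}\label{lem:avg}
Let $\bar v$ be the function of cell averages of $v\in V^h$, and let $1_x$ be the indicator function of the cell $x$. Then
\[
\sum_x\|(v-\bar v)1_x\|_h^2+\|\bar v\|_h^2\lesssim\|v\|_h^2 .
\]
\end{lem}

\begin{proof}
The terms of $\|v\|_h^2$ from the simplices and faces inside a cell $x$ vanish only if $v$ is constant on $x$. By scaling and finite dimensionality, they bound $\alpha_xh^{-1}\int_{\partial x}(v-\bar v)^2$ up to a constant. Since $W_e\le2\alpha_x$ on $\partial x$, this estimates the sum. Finally, $\|v-\bar v\|_h^2$ is at most twice that sum.
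\end{proof}

Most of the analysis concerns functions that are constant on cells. A \emph{link} is a pair $e=xy$ of cells with a common face, ordered in the positive coordinate direction. Its weight $W_e$ is the harmonic mean of $\alpha_x$ and $\alpha_y$. We set $\nabla_eu=u_y-u_x$ and $\{u\}_e=(u_x+u_y)/2$. For a set $F$ of links, let
\[
E_F(u,v)=\sum_{e\in F}W_e\nabla_eu\,\nabla_ev,\qquad E_F(u)=E_F(u,u).
\]
A \emph{box} is a rectangular set of cells. For a box $S$, the form $E_S$ uses the links with both cells in $S$. A cellwise constant function satisfies
\[
\|u\|_h^2=h^{d-2}\cE(u),\qquad \cE(u)=E_\Omega(u)+\sum_xn_x\alpha_xu_x^2,
\]
where $n_x$ is the number of faces of $x$ on $\partial\Omega$. The product rule $\nabla_e(\zeta u)=\{\zeta\}_e\nabla_eu+\{u\}_e\nabla_e\zeta$ gives, for $0\le\zeta\le1$,
\begin{equation}\label{eq:prod}
E_F(\zeta u)^{1/2}\le E_F(u)^{1/2}+\Big(\sum_{e\in F}W_e(\nabla_e\zeta)^2\{u^2\}_e\Big)^{1/2}.
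\end{equation}
A path with $b\ge2$ vertices has spectral gap $4\sin^2(\pi/2b)\ge4/b^2$. Hence, on a box $B$ with at most $b$ cells per side,
\begin{equation}\label{eq:poinc}
\sum_{x\in B}u_x^2\le\frac{b^2}4\sum_{e\subset B}(\nabla_eu)^2\qquad\text{if }\sum_{x\in B}u_x=0 .
\end{equation}

\begin{ass}\label{ass}
We have $\alpha_x=g(Y(x))$, where $g:\mathbb R\to(0,\infty)$ is nondecreasing and $Y$ is a centered Gaussian field on $\mathbb R^d$ with
\[
\Ex\,Y(x)Y(y)=\int_{\mathbb R^d}e^{i\omega\cdot(x-y)/\ell}\rho(\omega)\,d\omega,\qquad
\rho_-\le(1+|\omega|)^{d+2\nu}\rho(\omega)\le\rho_+ ,
\]
for some $\ell>0$, $0<\nu<1$ and $0<\rho_-\le\rho_+$.
\end{ass}

The function $g$ need not be continuous or bounded. The variance of a log-normal medium is part of $g$.

\section{The Schwarz method}

Let $H\le1/2$ and $h\le\delta\le H/2$ be multiples of $h$. We split $\Omega$ into $N=H^{-d}$ cubes $\Omega_i$ of side $H$. Let $\Omega_i'$ be $\Omega_i$ extended by $\delta$ on all sides and intersected with $\Omega$. The local space $V_i^h$ consists of the functions in $V^h$ that vanish outside $\Omega_i'$. We write $j\sim i$ if $\Omega_j'$ and $\Omega_i'$ share a cell, and put $\Omega_i^*=\bigcup_{j\sim i}\Omega_j'$.

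We first construct a partition of unity. Each face of $\Omega_i$ that is not on $\partial\Omega$ defines a \emph{slab} $R$. It consists of the $\delta/h+1$ layers of $\Omega_i'$ parallel to this face, from the last layer $\Gamma_1$ that meets $\Omega_i$ to the last layer $\Gamma_0$ of $\Omega_i'$. Let $\theta_R$ minimize $E_R$ subject to $\theta_R=1$ on $\Gamma_1$ and $\theta_R=0$ on $\Gamma_0$. Then $0\le\theta_R\le1$. Extend $\theta_R$ by $1$ to the rest of $\Omega_i'$, and define
\[
\theta_i=\min_R\theta_R\ \text{ in }\Omega_i',\qquad\theta_i=0\ \text{ elsewhere},\qquad
\chi_i=\frac{\theta_i}{\sum_j\theta_j},
\]
where the minimum is over the slabs of $\Omega_i$. We have $\theta_i=1$ on $\Omega_i$, and $\theta_i=0$ on the cells of $\Omega_i'$ that have a neighbor in $\Omega\setminus\Omega_i'$. The partial derivatives of $t_i/\sum_jt_j$ are at most one in modulus on the convex set $\{t\ge0,\ \sum_jt_j\ge1\}$. Therefore
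\begin{equation}\label{eq:chi}
|\nabla_e\chi_i|\le\sum_{j\sim i}|\nabla_e\theta_j|,\qquad
|\nabla_e\theta_j|\le\sum_{R}|\nabla_e\theta_R| ,
\end{equation}
where the last sum is over the slabs of $\Omega_j$ that contain $e$.

Next we define the coarse space. For cellwise constant functions on $\Omega_i^*$, let
\[
\cE_i(u)=E_{\Omega_i^*}(u)+\sum_{x\in\Omega_i^*}n_x\alpha_xu_x^2,
\]
and consider the eigenproblem
\begin{equation}\label{eq:eig}
\cE_i(q,v)=\lambda\,\cE(\chi_iq,\chi_iv)\quad\text{for all }v .
\end{equation}
The sum of the two forms is positive definite, so one basis diagonalizes both, with eigenvalues in $[0,\infty]$. Let $q_{i,1},\dots,q_{i,k_i}$ be the eigenvectors with $\lambda<\lambda_*$. The threshold $\lambda_*>0$ depends only on $d$ and is fixed in Lemma \ref{lem:count}. We set
\[
V_0=\operatorname{span}\{\chi_iq_{i,n}:\ 1\le n\le k_i,\ 1\le i\le N\}.
\]
Each coarse function is supported in a single $\Omega_i'$. With $T_0$ and $T_i$ the $a_h$-orthogonal projections onto $V_0$ and $V_i^h$, the Schwarz operator is
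\[
T=T_0+T_1+\dots+T_N .
\]

\subsection{Analysis}

The results of this subsection hold for every positive coefficient. The condition number is estimated as in \cite{EGLW,GenEO}.

\begin{thm}\label{thm:cond}
We have $\kappa(T)\lesssim1$.
\end{thm}

\begin{proof}
Each local space is $a_h$-orthogonal to all but a bounded number of the others. Thus $\lambda_{\max}(T)\lesssim1$, and by the Schwarz framework \cite{TW} it remains to find a stable decomposition of $v\in V^h$.

Let $\Pi_i\bar v$ be the part of the eigenvector expansion of $\bar v|_{\Omega_i^*}$ with $\lambda<\lambda_*$. Put $u_i=\chi_i(\bar v-\Pi_i\bar v)$, so that $\cE(u_i)\le\lambda_*^{-1}\cE_i(\bar v)$. Each cell lies in a bounded number of the $\Omega_i^*$, hence $\sum_i\|u_i\|_h^2\lesssim\|\bar v\|_h^2$. Now take
\[
v_0=\sum_i\chi_i\Pi_i\bar v=\bar v-\sum_iu_i\in V_0,\qquad v_i=u_i+(v-\bar v)1_{\Omega_i}\in V_i^h .
\]
These functions add up to $v$, and Lemmas \ref{lem:coer} and \ref{lem:avg} give $\sum_{i=0}^Na_h(v_i,v_i)\lesssim a_h(v,v)$.
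\end{proof}

We turn to the numbers $k_i$. For a slab $R$, let $k_R$ be the smallest codimension of a subspace of the functions on $R$ on which
\begin{equation}\label{eq:slab}
\mu_R(u):=\sum_{e\subset R}W_e(\nabla_e\theta_R)^2\{u^2\}_e\le32\,E_R(u).
\end{equation}

\begin{lem}\label{lem:count}
For a suitable $\lambda_*=\lambda_*(d)>0$ we have $k_i\le\sum_Rk_R$, where the sum is over the slabs of all $\Omega_j$ with $j\sim i$.
\end{lem}

\begin{proof}
There are at most $2d\,3^d$ such slabs, and they lie in $\Omega_i^*$. On a subspace of codimension at most $\sum_Rk_R$, (\ref{eq:slab}) holds for all of them. On this subspace, (\ref{eq:prod}) and (\ref{eq:chi}) give $\cE(\chi_iu)\le C_*\cE_i(u)$ with $C_*=C_*(d)$. Let $\lambda_*=1/C_*$. Every nonzero combination of the $q_{i,n}$ violates this inequality, and the claim follows.
\end{proof}

\noindent\textbf{Concentration indicator.}
Fix a box $U\subset\Omega$. For a box $S\subset U$, let $\partial S$ be the set of cells of $S$ that have a neighbor in $U\setminus S$. Let $\cH(S)$ be the space of functions $u$ on $S$, modulo constants, such that $E_S(u,v)=0$ whenever $v$ vanishes on $\partial S$. These are the harmonic functions with a natural boundary condition on the faces of $U$. We give $\cH(S)$ the inner product $E_S$. For a link $e$ of $S$, define
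\begin{equation}\label{eq:xi}
\xi_e(S)=\max\big\{W_e(\nabla_eu)^2:\ u\in\cH(S),\ E_S(u)\le1\big\}=\sum_nW_e(\nabla_eu_n)^2,
\end{equation}
where $(u_n)$ is any orthonormal basis of $\cH(S)$. If $S\subset S'$, restriction maps $\cH(S')$ into $\cH(S)$ and does not increase the energy. Hence
\begin{equation}\label{eq:mono}
0\le\xi_e(S')\le\xi_e(S)\le1 .
\end{equation}
Let $Q$ be a cube with $m$ cells per side, and let $Q^{(j)}$ be $Q$ enlarged by $jm$ layers on all sides. Let $F$ be the set of links of $U$ whose first cell is in $Q$. The indicator is
\[
\Xi(Q,U)=\sum_{e\in F}\xi_e\big(Q^{(6)}\cap U\big).
\]

\begin{lem}\label{lem:slab}
Let the slab $R$ be covered by disjoint cubes $Q$ with $m\le\delta/(13h)$ cells per side. Then
\[
k_R\le1+8\sum_Q\Xi(Q,R).
\]
\end{lem}

\begin{proof}
We identify a function on $R$, modulo constants, with its gradient in the space $\ell^2$ of the links of $R$ with weights $W_e$. For $j=0,1$, let $P_j$ be the orthogonal projection onto the gradients of functions vanishing on $\Gamma_j$. Let $P_j^\perp$ be the orthogonal projection onto the complement of this space within the gradients. The range of $P_j^\perp$ consists of the functions that are harmonic at all cells outside $\Gamma_j$.

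No cube $Q^{(6)}$ meets both $\Gamma_0$ and $\Gamma_1$. So the links of $R$ can be split into $F_0$ and $F_1$ such that, for $e\in F_j$, the cube $Q$ containing the first cell of $e$ has $Q^{(6)}\cap\Gamma_j=\emptyset$. Functions in the range of $P_j^\perp$ then restrict to $\cH(Q^{(6)}\cap R)$. Writing the sum over an orthonormal basis of this range as a maximum, as in (\ref{eq:xi}), we obtain for the Hilbert--Schmidt norm
\[
\|1_{F_j}P_j^\perp\|_{HS}^2\le\sum_{e\in F_j}\xi_e(Q^{(6)}\cap R).
\]
Let $M=P_0^\perp P_1^\perp=(P_0^\perp1_{F_0})P_1^\perp+P_0^\perp(1_{F_1}P_1^\perp)$. It follows that $\|M\|_{HS}^2\le2\sum_Q\Xi(Q,R)$. Hence $\|Mz\|\le\|z\|/2$ on a subspace of the gradients of codimension at most $8\sum_Q\Xi(Q,R)$.

For $z$ in this subspace, let $u_1$ and $u_0$ be the functions with gradients $P_1z$ and $P_0P_1^\perp z$ that vanish on $\Gamma_1$ and $\Gamma_0$, respectively. Then $u=u_0+u_1$ has gradient $z-Mz$, and
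\begin{equation}\label{eq:split}
E_R(u_0)+E_R(u_1)\le\|z\|^2\le4E_R(u).
\end{equation}
The map $z\mapsto u$ is linear and injective. Its range has codimension at most $1+8\sum_Q\Xi(Q,R)$ among the functions on $R$.

It remains to check (\ref{eq:slab}) on this range. The function $\theta_Ru_1^2$ vanishes on $\Gamma_0\cup\Gamma_1$, so
\[
0=E_R(\theta_R,\theta_Ru_1^2)=\mu_R(u_1)+2\sum_{e\subset R}W_e\{\theta_R\}_e\{u_1\}_e\nabla_e\theta_R\nabla_eu_1 .
\]
By the Cauchy--Schwarz inequality, $\mu_R(u_1)\le4E_R(u_1)$. The same argument with $1-\theta_R$ gives $\mu_R(u_0)\le4E_R(u_0)$. Together with (\ref{eq:split}), this yields $\mu_R(u)\le32E_R(u)$.
\end{proof}

\subsection{Upper bound of the indicator}

Fix $U$ and a cube $Q$ with $m$ cells per side that meets $U$. We use the notation
\[
S=Q^{(3)}\cap U,\qquad S'=Q^{(6)}\cap U,\qquad\Sigma=Q^{(6)}\setminus Q^{(4)} .
\]
Let $O$ be the set of links of $S'$ that are not links of $S$. For $v\in\cH(S)$, define
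\begin{align*}
\Lambda(v)&=\min\{E_O(u):\ u=v\text{ on }S\},\\
\widetilde\Lambda(v)&=\min\{E_O(u):\ u=v\text{ on }S,\ u\text{ constant on }\partial S'\}.
\end{align*}
We regard these quadratic forms as nonnegative operators on $\cH(S)$. Let $G$ be the operator on $\cH(S)$ that represents $E_F$. Then $0\le G\le I$ and $\tr G=\sum_{e\in F}\xi_e(S)$. For an operator $A\ge0$ on $\cH(S)$, put
\[
\Phi(A)=\tr\big(G(I+A)^{-1}\big).
\]
The function $\Phi$ is nonincreasing in the operator order, with values in $[0,\tr G]$. Note that $\cH(S)$, $G$ and $\Phi$ depend only on the coefficient in $S$.

\begin{lem}\label{lem:trace}
We have $\Xi(Q,U)=\Phi(\Lambda)-\Phi(\widetilde\Lambda)$.
\end{lem}

\begin{proof}
Let $\mathcal Z$ be the space of functions on $S'$ modulo constants, with inner product $E_{S'}$, and let $\widetilde{\mathcal Z}$ be the subspace of functions constant on $\partial S'$. For a subspace $\mathcal V$, let $t(\mathcal V)$ be the sum of $E_F$ over an orthonormal basis of $\mathcal V$. Since $\cH(S')$ is the orthogonal complement of $\widetilde{\mathcal Z}$, we have $\Xi(Q,U)=t(\mathcal Z)-t(\widetilde{\mathcal Z})$.

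Each of $\mathcal Z$ and $\widetilde{\mathcal Z}$ is the sum of three subspaces: the functions supported in $S\setminus\partial S$, its members that are constant on $S$, and the minimizing extensions of the elements of $\cH(S)$. The first two are orthogonal because their gradients have disjoint supports. The third is orthogonal to the first by harmonicity, and to the second by minimality.

The first subspace is the same in both cases, and the second contributes nothing to $t$. On the third, the form $E_{S'}$ is represented by $I+\Lambda$ or $I+\widetilde\Lambda$, and $E_F$ by $G$. Its contribution is therefore $\Phi(\Lambda)$ or $\Phi(\widetilde\Lambda)$.
\end{proof}

The next lemma replaces the constant boundary condition by an increase of the coefficient.

\begin{lem}\label{lem:raise}
Let $\alpha^+\ge\alpha$ be a second coefficient, equal to $\alpha$ on $S$, and let $\Lambda^+$ be its form $\Lambda$. Let $b$ divide $m$, and tile $\Sigma$ by cubes $B$ with $b$ cells per side. Suppose that $\max_{B\cap U}\alpha\le\min_{B\cap U}\alpha^+$ for each tile that meets $U$. Then
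\[
\Xi(Q,U)\le\Phi(\Lambda)-\Phi(\Lambda^+)+3d\,\frac bm\tr G+\Big(\frac{13m}b\Big)^d .
\]
\end{lem}

\begin{proof}
Let $D(x)$ be the distance from $x$ to $Q$ in the maximum norm, counted in cells, and let
\begin{equation}\label{eq:zeta}
\zeta_Q(x)=\min\Big(1,\max\Big(0,\frac{5m+1-D(x)}m\Big)\Big).
\end{equation}
This function is $1$ on $S$ and $0$ on $\partial S'$. Moreover $|\nabla_e\zeta_Q|\le1/m$, and $\nabla_e\zeta_Q=0$ unless both cells of $e$ are in $\Sigma$.

For $v\in\cH(S)$, let $u$ be the minimizing extension that defines $\Lambda^+(v)$. We require $u$ to have the same arithmetic mean on all nonempty sets $B\cap U$. This imposes at most $k=(13m/b)^d$ linear conditions on $v$. After subtracting a constant, all these means are zero. By (\ref{eq:W}), (\ref{eq:poinc}) and the hypothesis on the tiles,
\[
\sum_{e\in O}W_e(\nabla_e\zeta_Q)^2\{u^2\}_e
\le\frac{2d}{m^2}\sum_B\sum_{x\in B\cap U}\alpha_xu_x^2
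\le d\,\frac{b^2}{m^2}\,\Lambda^+(v).
\]
The function $\zeta_Qu$ is admissible for $\widetilde\Lambda(v)$, and $E_O(u)\le\Lambda^+(v)$. With $\gamma=3db/m$, (\ref{eq:prod}) gives
\[
\widetilde\Lambda(v)\le\big(1+\sqrt d\,b/m\big)^2\Lambda^+(v)\le(1+\gamma)\Lambda^+(v).
\]
Thus $\widetilde\Lambda-(1+\gamma)\Lambda^+$ has at most $k$ positive eigenvalues, and $\widetilde\Lambda\le(1+\gamma)\Lambda^++A'$ for some $A'\ge0$ of rank at most $k$.

For any $A\ge0$, the operator $(I+A)^{-1}-(I+A+A')^{-1}$ lies between $0$ and $I$ and has rank at most $k$. Since $0\le G\le I$, we get $\Phi(A+A')\ge\Phi(A)-k$. Consequently
\[
\Phi(\widetilde\Lambda)\ge\Phi\big((1+\gamma)\Lambda^+\big)-k\ge\frac{\Phi(\Lambda^+)}{1+\gamma}-k\ge\Phi(\Lambda^+)-\gamma\tr G-k .
\]
The result now follows from Lemma \ref{lem:trace}.
\end{proof}

Only two properties of the field are needed.

\begin{lem}\label{lem:gauss}
Let Assumption \ref{ass} hold, let $r=mh\le\ell$, and put $s=(r/\ell)^\nu$.

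{\rm(i)} Let $X$ be the smallest number such that $|Y(x)-Y(y)|\le Xs(|x-y|/r)^{\nu/2}$ for all cells $x,y$ of $Q^{(6)}$. Then $\|X\|_p\lesssim1$ for every $p<\infty$.

{\rm(ii)} There are $c_0\approx1$ and a deterministic function $0\le\phi\le1$, equal to $0$ on $Q^{(3)}$ and to $1$ on $\Sigma$, such that $Y$ has on $Q^{(6)}$ the same law as $Y'+c_0sZ\phi$. Here $Z$ is a standard normal variable independent of the Gaussian vector $Y'$.
\end{lem}

\begin{proof}
We may scale lengths so that $\ell=1$. The upper bound on $\rho$ and $0<\nu<1$ give
\[
\Ex\,(Y(x)-Y(y))^2\le\int\min\big(4,|\omega|^2|x-y|^2\big)\rho(\omega)\,d\omega\lesssim|x-y|^{2\nu}.
\]
The Gaussian field $Y(r\,\cdot)/s$ satisfies the same estimate. Kolmogorov's continuity theorem \cite[Ch.~I, Theorem 2.1]{RY} then bounds all moments of its H\"older seminorm of exponent $\nu/2$ on a cube of side $13$. This is (i).

For (ii), take a fixed smooth function of compact support with the required values for a unit cube, and obtain $\phi$ by dilating it by $r$ and translating. Write $\phi(x)=\int e^{i\omega\cdot x}\widehat\phi(\omega)\,d\omega$. The lower bound on $\rho$ and $r\le1$ give $\int|\widehat\phi|^2/\rho\lesssim r^{-2\nu}$. For real numbers $a_x$, the Cauchy--Schwarz inequality yields
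\[
\Big(\sum_xa_x\phi(x)\Big)^2\le\int\frac{|\widehat\phi|^2}\rho\cdot\int\Big|\sum_xa_xe^{i\omega\cdot x}\Big|^2\rho
\le\frac1{c_0^2s^2}\,\Ex\Big(\sum_xa_xY(x)\Big)^2 .
\]
So the covariance matrix of $Y$ on $Q^{(6)}$ minus $c_0^2s^2\phi\phi^T$ is nonnegative. We take it as the covariance of $Y'$.
\end{proof}

\begin{thm}\label{thm:ind}
Let Assumption \ref{ass} hold. If $m$ is a power of two and $mh\le\ell$, then $\|\Xi(Q,U)\|_p\lesssim1$ for every box $U\subset\Omega$, every cube $Q$ with $m$ cells per side, and every $p<\infty$.
\end{thm}

\begin{proof}
Let $M_m$ be the supremum of $\|\Xi(Q,U)\|_p$ over these $Q$ and $U$. By (\ref{eq:mono}), $M_m\le dm^d$. Let $m_0$ be the smallest power of two with $3d/m_0\le2^{-d-2}$, and let $\varepsilon=2^{-(d+2)p}$. It suffices to prove
\begin{equation}\label{eq:rec}
M_m\le\tfrac12M_{m/2}+C\qquad\text{for }m_0\le m\le\ell/h .
\end{equation}

Split $Q$ into $2^d$ cubes $Q'$ with $m/2$ cells per side. Each satisfies $(Q')^{(6)}\subset Q^{(3)}$. By (\ref{eq:mono}), $\tr G\le\sum_{Q'}\Xi(Q',U)$, and so
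\begin{equation}\label{eq:trG}
\|\tr G\|_p\le2^dM_{m/2}.
\end{equation}

Write $Y=Y'+c_0sZ\phi$ as in Lemma \ref{lem:gauss}. For $z\in\mathbb R$, let $\Lambda_z$ be the form $\Lambda$ of the coefficient $g(Y'+c_0sz\phi)$, and put $\psi(z)=\Phi(\Lambda_z)$. Since $\phi=0$ on $S$, both $G$ and the function $\psi$ are determined by $Y'$. Since $\phi\ge0$ and $g$ is nondecreasing, $\Lambda_z$ is nondecreasing in $z$. Hence $\psi$ is nonincreasing, with values in $[0,\tr G]$, and
\[
\int_{\mathbb R}\big(\psi(z)-\psi(z+\varepsilon)\big)\,dz\le\varepsilon\tr G .
\]
The variable $\Delta=\psi(Z)-\psi(Z+\varepsilon)$ lies in $[0,\tr G]$, and the density of $Z$ is less than one. Therefore $\Ex(\Delta^p\mid Y')\le\varepsilon(\tr G)^p$, which gives
\begin{equation}\label{eq:Delta}
\|\Delta\|_p\le2^{-d-2}\|\tr G\|_p .
\end{equation}

Next, let $b\le m/m_0$ be the largest power of two such that $Y$ oscillates by at most $c_0s\varepsilon$ over the cells of each tile of $\Sigma$ with $b$ cells per side. The value $b=1$ always qualifies. If $b<m/m_0$, then $2b$ does not qualify, and so $X(2\sqrt d\,b/m)^{\nu/2}>c_0\varepsilon$. In either case,
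\begin{equation}\label{eq:b}
m/b\lesssim1+X^{2/\nu}.
\end{equation}

Let $\alpha^+=g(Y+c_0s\varepsilon\phi)$. On each tile we have $\phi=1$, and hence $\max\alpha\le\min\alpha^+$. Lemma \ref{lem:raise} applies with $\Lambda=\Lambda_Z$ and $\Lambda^+=\Lambda_{Z+\varepsilon}$, and gives
\[
\Xi(Q,U)\le\Delta+2^{-d-2}\tr G+(13m/b)^d .
\]
Taking $L^p$ norms and using (\ref{eq:trG})--(\ref{eq:b}) and Lemma \ref{lem:gauss}(i), we obtain (\ref{eq:rec}).
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let Assumption \ref{ass} hold and let $\delta\le\ell$. Then $\kappa(T)\lesssim1$ for every realization, and for every $p<\infty$,
\[
\|k_i\|_p\lesssim\Big(\frac H\delta\Big)^{d-1},\qquad\|\dim V_0\|_p\lesssim N\Big(\frac H\delta\Big)^{d-1}.
\]
The constants are independent of $h$, $H$, $\delta$, $\ell$ and $g$.
\end{thm}

\begin{proof}
By Theorem \ref{thm:cond} and Lemma \ref{lem:count}, it is enough to show that
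\begin{equation}\label{eq:kR}
\|k_R\|_p\lesssim(H/\delta)^{d-1}
\end{equation}
for any slab $R$ with $\delta/h+1$ layers, $h\le\delta\le\min(H,\ell)$, whose other sides have length at most $3H$. If $\delta<13h$, this holds because $k_R$ is at most the number of cells of $R$. Otherwise, let $m$ be the largest power of two with $m\le\delta/(13h)$. The slab is covered by $\lesssim(H/\delta)^{d-1}$ disjoint cubes with $m$ cells per side, and (\ref{eq:kR}) follows from Lemma \ref{lem:slab} and Theorem \ref{thm:ind}.
\end{proof}

\begin{rem}
For a fixed covariance, Assumption \ref{ass} holds with $\ell=1$ after a change of $\rho_\pm$, and then $\delta\le\ell$ is automatic. The condition only matters if the constants are to be uniform in the correlation length. If $h\le\ell<\delta$, one may use the coarse space constructed for the overlap $h\lfloor\ell/h\rfloor$. Larger local spaces keep the decomposition stable, so $\kappa(T)\lesssim1$ and $\|k_i\|_p\lesssim(H/\ell)^{d-1}$.
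\end{rem}

\subsection{Lower bound for arbitrary coarse spaces}

For $K\ge1$, let $\mathcal D(K)$ be the smallest dimension of any subspace $V_0\subset V^h$ for which $\kappa(T)\le K$, with $\mathcal D(K)=\infty$ if there is none. This subspace may depend on the realization and need not have a local basis.

\begin{thm}\label{thm:lower}
Let Assumption \ref{ass} hold. There is a constant $C_1\approx1$ with the following properties.

{\rm(i)} If $C_1K\delta\le\min(H,\ell)$, then $\Ex\,\mathcal D(K)\gtrsim N\big(H/(K\delta)\big)^{d-1}$.

{\rm(ii)} If $g(t)=e^{\sigma t}$, $C_1\delta\le\min(H,\ell)$ and $\sigma(\delta/\ell)^\nu\ge\log(C_1K)$, then $\Ex\,\mathcal D(K)\gtrsim N(H/\delta)^{d-1}$.

With $\delta$ replaced by $h$, both statements also hold for the nonoverlapping method, in which $\Omega_i'=\Omega_i$.
\end{thm}

\begin{proof}
Let $L\ge2$ be an integer with $r=2L\delta\le\min(H/100,\ell)$, and put $m=r/h$. On each face shared by two subdomains we place $\gtrsim(H/r)^{d-1}$ cubes $Q$ of side $r$, each bisected by the face. We do this so that the cubes $Q^{(6)}$ are disjoint and lie within distance $H/4$ of the center of the face in the maximum norm. Each $Q$ then meets exactly two of the $\Omega_i'$.

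Call $Q$ \emph{elevated} if $\min_QY\ge\max_\Sigma Y+s$, where $s=(r/\ell)^\nu$. By Lemma \ref{lem:gauss}, the oscillation of $Y'=Y-c_0sZ\phi$ on $Q^{(6)}$ has expectation $\lesssim s$. It is therefore at most $Cs$ with probability at least $1/2$. If the independent event $c_0Z\le-C-1$ also occurs, then $Q$ is elevated. So the number $J$ of elevated cubes satisfies
\begin{equation}\label{eq:J}
\Ex J\gtrsim N(H/r)^{d-1}.
\end{equation}
For an elevated cube, $\min_Q\alpha\ge\vartheta\max_\Sigma\alpha$, with $\vartheta=1$ in case (i) and $\vartheta=e^{\sigma s}$ in case (ii).

Let $u=\sum_Qc_Q\zeta_Q$, where the sum is over the elevated cubes and $\zeta_Q$ is given by (\ref{eq:zeta}). Then
\[
\cE(u)\lesssim m^{d-2}\sum_Qc_Q^2\max_\Sigma\alpha .
\]
Suppose that $u=\sum_{i=1}^Nv_i$ with $v_i\in V_i^h$, and let $\Omega_i'$ meet $Q$. On each of the $m^{d-1}$ rows of $Q$ normal to the face, $\bar v_i$ passes from $c_Q$ to $0$ within $2\delta/h+1$ links. Thus $E_Q(\bar v_i)\gtrsim Lm^{d-2}c_Q^2\min_Q\alpha$. Summing over $Q$ and using Lemmas \ref{lem:coer} and \ref{lem:avg}, we find $c_1\approx1$ such that
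\begin{equation}\label{eq:bad}
\sum_{i=1}^Na_h(v_i,v_i)\ge c_1L\vartheta\,a_h(u,u).
\end{equation}

The minimum of the left side over all decompositions is $a_h((T-T_0)^{-1}u,u)$, see \cite{TW}. So $T-T_0$ has at least $J$ eigenvalues not exceeding $1/(c_1L\vartheta)$. If $\dim V_0<J$, then $T_0$ annihilates a nonzero combination of their eigenvectors, and $\lambda_{\min}(T)\le1/(c_1L\vartheta)$. Since $\lambda_{\max}(T)\ge1$, we conclude that $\mathcal D(K)\ge J$ whenever $c_1L\vartheta>K$.

Now take $L=2+\lceil K/c_1\rceil$ for (i) and $L=2$ for (ii), and use (\ref{eq:J}). The nonoverlapping local spaces are contained in those with $\delta=h$, so (\ref{eq:bad}) holds for them as well.
\end{proof}

\subsection{Local approximation of harmonic functions}

Multiscale spectral methods rest on the fact that harmonic functions are nearly finite dimensional in the interior of their domain \cite{BL,MSD}; see \cite{HMP} for recent improvements of the rate. Estimate (\ref{eq:kR}) gives such a statement for the cell form $E$, with no dependence on the contrast.

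\begin{thm}\label{thm:width}
Let Assumption \ref{ass} hold. Let $D$ be a cube of cells of side $H\le\ell$ whose concentric triple $D^*$ lies in $\Omega$. Consider the functions $u$ on $D^*$ with $E_{D^*}(u,v)=0$ for all $v$ vanishing on the outer layer of $D^*$. For each integer $t\ge1$, they have a subspace of codimension $n_t$, with $\|n_t\|_p\lesssim t^d$ for every $p<\infty$, on which
\[
E_D(u)\le e^{-ct}E_{D^*}(u),\qquad c=c(d)>0 .
\]
\end{thm}

\begin{proof}
If $H<2th$, we require $u=0$ on $D$. Otherwise, let $D_j$ be $D$ enlarged by $j\lfloor H/(th)\rfloor$ layers, $0\le j\le t$. For $j<t$, construct $\theta$ in the same way as $\theta_i$, with $D_j$ plus one layer in place of $\Omega_i$ and $D_{j+1}$ in place of $\Omega_i'$. Its slabs have width $\approx H/t$ and contain no cell of $D_j$. We impose (\ref{eq:slab}) on all $2dt$ slabs. By (\ref{eq:kR}), the number of conditions has $L^p$ norm $\lesssim t^d$. Since $E_{D^*}(u,\theta^2u)=0$,
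\[
E_{D_j}(u)\le E_{D^*}(\theta u)=\sum_{e=xy}W_eu_xu_y(\nabla_e\theta)^2
\le C\big(E_{D_{j+1}}(u)-E_{D_j}(u)\big)
\]
with $C=C(d)$. Thus $E_{D_j}(u)\le\frac C{C+1}E_{D_{j+1}}(u)$, and we iterate over $j$.
\end{proof}

\section{Examples}

In each example, $g$ may be $e^{\sigma t}$ with any $\sigma\ge0$, a nondecreasing step function with any number of phases and any contrast, or any other positive nondecreasing function.

\begin{exm}[Exponential and rough Mat\'ern covariances]
The Mat\'ern spectral density is a multiple of $(1+|\omega|^2)^{-\nu-d/2}$. Assumption \ref{ass} therefore holds in every dimension when $0<\nu<1$. The case $\nu=1/2$ is the covariance $e^{-|x-y|/\ell}$.
\end{exm}

\begin{exm}[Spherical covariance in the plane]
This is the covariance used in \cite[Example 4.3]{MBRX}. It equals $1-\frac32z+\frac12z^3$ for $z=|x-y|/\ell\le1$, and zero otherwise. It is the normalized self-convolution of the indicator function of a ball in $\mathbb R^3$, restricted to a plane. Hence
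\[
\rho(\omega)=c\int_0^\infty\Psi\big(\sqrt{|\omega|^2+t^2}\big)\,dt,\qquad
\Psi(k)=k^{-6}\Big(\sin\frac k2-\frac k2\cos\frac k2\Big)^2 .
\]
The estimate $\Psi(k)\le C(1+k)^{-4}$ gives $\rho(\omega)\le C(1+|\omega|)^{-3}$. The substitution $k=\sqrt{|\omega|^2+t^2}$ has $dt\ge dk$, and gives $\rho(\omega)\ge c\int_{|\omega|}^\infty\Psi\ge c'(1+|\omega|)^{-3}$. So Assumption \ref{ass} holds with $d=2$ and $\nu=1/2$.
\end{exm}

\begin{exm}[Smoother fields]
Suppose that the upper bound on $\rho$ holds with $\nu\in(0,1)$, but the lower bound only with some $\nu'>\nu$. Every Mat\'ern field is of this kind. Then Lemma \ref{lem:gauss}(ii) holds with $(r/\ell)^{\nu'}$ in place of $s$. The constant in (\ref{eq:rec}) becomes $C(\ell/r)^A$, where $A=2d(\nu'-\nu)/\nu$. A larger $m_0$ and a smaller $\varepsilon$ replace the factor $1/2$ there by $2^{-A-1}$, and induction gives $M_m\le C(\ell/r)^A$. For $\delta\le\ell$ we obtain
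\[
\|k_i\|_p\le C(\ell/\delta)^A(H/\delta)^{d-1},
\]
where $C$ now also depends on $\nu'$. This bound is still independent of $h$ and $g$. We do not claim that its dependence on $\ell/\delta$ is sharp.
\end{exm}

\section{Conclusions}

For nondecreasing functions of the rough Gaussian fields in Assumption \ref{ass}, and overlaps not exceeding the correlation length, robustness requires only a constant factor more coarse functions, in expectation, than a homogeneous medium does. This holds on cubic subdomains in every dimension, uniformly in the mesh and the contrast. Without overlap, a log-normal field of large variance forces the expected coarse dimension to be a fixed fraction of the number of interface cells.

Our upper bound concerns the spectral coarse space of Section 3, and not the multiscale basis of \cite{GLS,MBRX}. We have not optimized the constants, estimated the cost of the local eigenproblems, or made numerical experiments. We also leave open the sharp order for smooth fields, and for overlaps much larger than the correlation length.

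\end{document}
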